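\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Nb}{\overline{N}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{pf}{\noindent\textit{Proof}: }{\hfill$\square$\medskip}

\title{Sharp criteria for blow-up and runaway in Fokker-Planck equations of excitatory neural networks with Hebbian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the Fokker-Planck equation of Perthame, Salort and Wainrib for a noisy integrate-and-fire network whose synaptic weights follow a Hebbian rule. Simulations of He, Hu and Zhou show that excitatory weights can grow at an accelerating pace, and leave open whether the firing rate blows up. We settle this question for entropy solutions of the full equation, at every ratio of the two time scales. We assume a purely excitatory network with initially bounded weights, a bounded input, a learning strength $K$ between two positive constants, a positive nondecreasing response function $\sigma$, and mild regularity and decay of the data. Some solution blows up in finite time if and only if $\int^\infty \mathrm dN/(N\sigma(N)^2)<\infty$. If $\sigma$ saturates at a level $k$ and $K$ has a limit $K_\infty$, the growth is governed by $\lambda=K_\infty k^2/(2(V_F-V_R)^2)-1$, where $V_F$ and $V_R$ are the firing and reset potentials. For $\lambda<0$ all solutions are bounded. For $\lambda>0$ unbounded solutions exist, and each of them has exponential growth rate $\lambda$ and converges weakly, after rescaling, to the same explicit profile.
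\end{abstract}

\section{Introduction}

Hebbian plasticity \cite{Hebb} is a positive feedback in an excitatory network. Activity strengthens the synapses, and stronger synapses produce more activity. The passive decay of the weights and the saturation of the neural response act against this loop. Whether they suffice to contain it is a basic question about any model of learning, since weights that grow without bound cannot settle on a stored signal.

A standard description of a large network with fixed weights is the nonlinear noisy leaky integrate-and-fire (NNLIF) model \cite{BH}. The voltage of a neuron diffuses until it reaches the firing potential $V_F$, and is then reset to $V_R<V_F$. With a linear excitatory response the firing rate can blow up in finite time \cite{CCP}. We refer to \cite{CGGS,CPSS} for the existence theory and a priori bounds, and to \cite{CR} for a survey.

Perthame, Salort and Wainrib \cite{PSW} added a Hebbian rule to this model. On the time scale of learning, the density $p(v,w,t)$ of neurons with voltage $v<V_F$ and synaptic weight $w$ solves
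\begin{equation}\label{FP}
\left\{
\begin{aligned}
&\partial_t p+\partial_w\big[(\Nb N K(w)-w)p\big]\\
&\qquad=\frac1\varepsilon\Big\{a\,\partial_{vv}p-\partial_v\big[(-v+I+w\sigma(\Nb))p\big]+N\delta(v-V_R)\Big\},\\
&p(V_F,w,t)=0,\quad N(w,t)=-a\,\partial_vp(V_F,w,t),\quad \Nb(t)=\int N(w,t)\dd w .
\end{aligned}\right.
\end{equation}
Here $a>0$ is the noise level, $I$ the input, $K$ the learning strength, $\sigma$ the response to the total firing rate $\Nb$, and $\varepsilon>0$ the ratio of the two time scales. We write $L=V_F-V_R$ and consider excitatory networks, $w\ge0$.

The analysis in \cite{PSW} is mainly about steady states. For $\sigma(\Nb)=k\Nb/(1+\Nb)$ with $k$ large, it shows that no excitatory steady state is supported on an interval $[0,A]$. The evolution has been studied numerically in \cite{HHZ,ZWZ}. He, Hu and Zhou \cite[Section 4.4]{HHZ} observed convergence for $k=1$, and an accelerating expansion of the support for $k=3$. They left open whether $\Nb$ becomes infinite in finite time, and asked which learning rules keep it bounded. We know of no earlier theorem on either question.

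In this work we determine when blow-up is possible and, for a saturating response, find the critical gain for unbounded growth. Solutions of \eqref{FP} form shocks in $w$, so we work with entropy solutions, which we define by a Lax--Oleinik formula. The input may be any bounded function of $(w,t)$ with mild regularity, $K$ lies between two positive constants, and $\sigma$ is nondecreasing. The full assumptions are (A1)--(A3) below. For every $\varepsilon>0$ we prove the following.

\begin{enumerate}
\item There is a unique maximal entropy solution, and it is a weak solution of \eqref{FP} (Theorem \ref{thm:wp}).
\item Some entropy solution blows up in finite time if and only if
\begin{equation}\label{osgood}
\int_1^\infty\frac{\mathrm dN}{N\sigma(N)^2}<\infty .
\end{equation}
In that case every solution whose mean weight becomes large enough blows up (Theorem \ref{thm:blow}).
\item If $\sigma(\infty)=k<\infty$ and $K(w)\to K_\infty$ as $w\to\infty$, put
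\begin{equation}\label{lambda}
\lambda=\frac{K_\infty k^2}{2L^2}-1 .
\end{equation}
For $\lambda<0$ all solutions are bounded. For $\lambda>0$ unbounded solutions exist. Each has exponential growth rate $\lambda$, and its rescaled weights become uniformly distributed (Theorem \ref{thm:run}).
\end{enumerate}
Neither criterion involves $a$, $\varepsilon$ or the input. With frozen bounded weights, every sublinear response gives a bounded firing rate, by Lemma \ref{lem:rate}(a) below. With learning, a response as weak as $(\log N)^\alpha$ with $\alpha>1/2$ already allows blow-up.

The proofs have two ingredients. The first is a change of variables. When neurons are labelled by the quantile of their weight, each label carries a linear voltage equation, and the weights solve a Hamilton--Jacobi equation $Y_xY_t=f$. Its variational formula needs no derivative of the firing rate. The second is a set of upper, lower and asymptotic estimates for the firing rate of one neuron, whose constants do not depend on the size of its time-dependent excitatory drive. We obtain them by wrapping the voltage axis on a circle of length $L$. There the reset cancels the outflow, and the drive is only a rotation.

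Several of these tools have a history. Mass coordinates are classical for systems of conservation laws \cite{Wagner,Shen}, as is the variational selection of shocks \cite{Lax}. The equation $Y_xY_t=f$ and its variational formula come from the theory of longest increasing subsequences \cite{AD,DZ,CEH}. Removing the reset by adding the spike count to the voltage is a familiar probabilistic device \cite{DIRT}. Comparison arguments for NNLIF firing rates appear in \cite{CPSS}, and exponential stability under bounded time-dependent inhibitory inputs was recently proved in \cite{RS}. Here the drive is unbounded and has no a priori modulus of continuity.

The paper is organized as follows. Section \ref{sec:form} introduces the mass coordinate and entropy solutions. Section \ref{sec:prop} gives the estimates for the voltage equation and the existence theorem. Section \ref{sec:res} proves the criteria for blow-up and runaway.

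\section{The Formulation}\label{sec:form}

In Section \ref{sub:mass} we rewrite \eqref{FP} and list the assumptions. In Section \ref{sub:var} we define entropy solutions and collect the properties of the variational formula.

\subsection{The mass coordinate and the assumptions}\label{sub:mass}

Suppose for the moment that $p$ is smooth. Let $H=\int p\dd v$ and $U(w,t)=\int_0^wH(w',t)\dd w'$. For $x\in[0,1]$, let $W(x,t)$ be the inverse of $U(\cdot,t)$. Put $y=V_F-v$, and define the conditional density $u$ and its firing rate $n$ by
\begin{equation}\label{euler}
p=H(w,t)\,u(y,U(w,t),t),\qquad N=H(w,t)\,n(U(w,t),t).
\end{equation}
The velocity $\Nb NK-w$ does not depend on $v$, and $U$ is constant along it. Hence, for each $x$,
\begin{equation}\label{volt}
\varepsilon u_t=au_{yy}+\big((b+y)u\big)_y+n\,\delta(y-L),\qquad u|_{y=0}=0,\qquad n=au_y|_{y=0},
\end{equation}
where
\begin{equation}\label{drive}
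b(x,t)=I(W,t)+W\sigma(\Nb)-V_F,\qquad \Nb(t)=\int_0^1n(x,t)\dd x .
\end{equation}
Since $H=1/W_x$, the weights satisfy $W_t+W=K(W)\Nb n/W_x$. Equivalently,
\begin{equation}\label{HJ}
Y_xY_t=f,\qquad\text{where}\quad Y=e^tW,\quad f=e^{2t}K(W)\Nb\,n .
\end{equation}

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $I(w,t)$ is bounded and continuous on $[0,\infty)^2$, and Lipschitz in $w$ uniformly in $t$. The function $K$ is Lipschitz, and $0<K_-\le K\le K_+$.
\item[(A2)] $\sigma:[0,\infty)\to[0,\infty)$ is locally Lipschitz, nondecreasing, and positive on $(0,\infty)$.
\item[(A3)] $W_0:[0,1]\to[0,\infty)$ is nondecreasing and H\"older continuous. Each $u_0(\cdot,x)$ is a probability density on $[0,\infty)$, the map $x\mapsto u_0(\cdot,x)$ is H\"older continuous into $C_b^1$, and
\begin{equation}\label{data}
u_0(y,x)\le C_0\min(y,1)\,e^{-y^2/4a}.
\end{equation}
\end{itemize}
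For instance, (A3) covers the products of $\sin^2$ bumps used in \cite{HHZ}, normalized and placed in $w\ge0$. The largest weight and the mean weight are denoted by
\[
A(t)=W(1,t),\qquad \Wb(t)=\int_0^1W(x,t)\dd x .
\]

\subsection{The variational formula and entropy solutions}\label{sub:var}

Along a nondecreasing path $\gamma$, a smooth increasing solution of \eqref{HJ} satisfies
\[
\frac{\mathrm d}{\mathrm ds}Y(\gamma(s),s)=Y_t+Y_x\gamma'\ge2\sqrt{f\gamma'},
\]
with equality on characteristics. This leads to the Lax--Oleinik formula
\begin{equation}\label{LO}
Y(x,t)=\sup_\gamma\Big\{W_0(\gamma(0))+2\int_0^t\sqrt{f(\gamma(s),s)\,\gamma'(s)}\dd s\Big\}.
\end{equation}
The supremum is over absolutely continuous nondecreasing $\gamma:[0,t]\to[0,1]$ with $\gamma(t)=x$. After characteristics cross, this formula selects the viscosity solution (cf.\ \cite{CEH}), in which characteristics may enter shocks but do not leave them.

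\begin{definition}
An entropy solution on $[0,T)$ is a pair of continuous nonnegative functions $W(x,t)$, $\Nb(t)$ such that \eqref{volt}, \eqref{drive} and \eqref{LO} hold, with $u|_{t=0}=u_0$ and with $Y$ and $f$ as in \eqref{HJ}. Equation \eqref{volt} is understood in the mild sense of Section \ref{sub:lin}.
\end{definition}

From now on, a solution of \eqref{FP} means an entropy solution.

Let $f\ge0$ be any continuous function, define $Y$ by \eqref{LO}, and put $F(x,s)=\max_{x'\le x}f(x',s)$. A path may stay constant, or rise steeply at its end with arbitrarily small loss. So $Y$ is nondecreasing in both variables. In particular,
\begin{equation}\label{mono}
W(x,t)\ge e^{-(t-s)}W(x',s)\qquad\text{for }x'\le x,\ s\le t .
\end{equation}
Splitting paths shows that \eqref{LO} may be restarted from any time $t'<t$, with $Y(\cdot,t')$ in place of $W_0$. For $x'\le x$ and $t'\le t$ we have
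\begin{align}
Y(x,t)-Y(x,t')&\le2\Big(x\int_{t'}^tF(x,s)\dd s\Big)^{1/2},\label{Yt}\\
Y(x,t)-Y(x',t)&\le W_0(x)-W_0(x')+2\Big((x-x')\int_0^tF(x,s)\dd s\Big)^{1/2},\label{Yx}\\
Y(x,t)-Y(x',t')&\ge2\Big((x-x')(t-t')\min_{[x',x]\times[t',t]}f\Big)^{1/2}.\label{Ylow}
\end{align}
The first bound is the Cauchy--Schwarz inequality. For the second, compare $\gamma$ with $\min(\gamma,x')$. For the third, use a straight path. Cauchy--Schwarz also shows that if $f_1=f_2$ up to time $t'$, then
\begin{equation}\label{Ystab}
|Y_1(x,t)-Y_2(x,t)|\le2\sqrt{t-t'}\,\sup_{[0,x]\times[t',t]}\big|\sqrt{f_1}-\sqrt{f_2}\big| .
\end{equation}

\section{The Properties of the Model}\label{sec:prop}

In Sections \ref{sub:lin}--\ref{sub:asym} we fix a label, measure time in units of $\varepsilon$, and study
\begin{equation}\label{lin}
u_t=au_{yy}+\big((b(t)+y)u\big)_y+n(t)\delta_L,\qquad u(0,t)=0,\qquad n=au_y(0,t).
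\end{equation}
Here $b$ is a given continuous function, and $u_0\in C^1_b$ is a probability density satisfying \eqref{data}. In Section \ref{sub:wp} we construct the solution of the network equation.

\subsection{The voltage equation with a bounded drive}\label{sub:lin}

Let $S_t$ be the Dirichlet semigroup of $a\partial_{yy}+\partial_y(y\,\cdot)$. Its kernel is $\Gamma_t(y-e^{-t}z)-\Gamma_t(y+e^{-t}z)$, where $\Gamma_t$ is the centered Gaussian density of variance $a(1-e^{-2t})$. A mild solution of \eqref{lin} has $u_y$ bounded and $n=au_y(0,\cdot)$ continuous on compact time intervals, and satisfies
\begin{equation}\label{mild}
u(t)=S_tu_0+\int_0^tS_{t-s}\big(b(s)u_y(s)+n(s)\delta_L\big)\dd s .
\end{equation}

\begin{lema}\label{lem:lin}
Let $|b|\le M$ on $[0,T]$. There is a unique mild solution. It is a probability density, with $u>0$ for $y,t>0$ and $n>0$ for $t>0$. The rate $n$ is locally H\"older continuous in $t>0$. If two drives bounded by $M$ agree on $[0,t']$, then for $t'\le t\le T$,
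\begin{equation}\label{lip}
|n_1(t)-n_2(t)|\le C\|u_{0,1}-u_{0,2}\|_{C^1}+C\sqrt{t-t'}\,\|b_1-b_2\|_\infty .
\end{equation}
For $t'=0$ no agreement is required. For equal initial data we also have
\begin{equation}\label{sqrt}
\big|\sqrt{n_1(t)}-\sqrt{n_2(t)}\big|\le C\|b_1-b_2\|_\infty .
\end{equation}
These estimates and the H\"older bounds are uniform when $M$, $T$ and the $C^1$ norms of the data are bounded.
\end{lema}

\begin{pf}
For $t\le T$ the explicit kernel gives
\begin{gather*}
\|\partial_yS_tu_0\|_\infty\le C\|u_0'\|_\infty,\qquad \|\partial_yS_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty,\\
\sup_y\int_0^T|\partial_yS_t\delta_L(y)|\dd t\le C,\qquad |\partial_yS_t\delta_L(0)|\le C .
\end{gather*}
Differentiating \eqref{mild} in $y$, and evaluating at $y=0$, gives an affine fixed point problem for the pair $(u_y,n)$. It is a contraction in the norm $\sup_te^{-\Lambda t}(\|u_y(t)\|_\infty+C'|n(t)|)$, if first $C'$ and then $\Lambda$ are large. This proves existence and uniqueness.

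The difference of two solutions solves the same problem with the extra source $(b_1-b_2)\partial_yu_2$. This source contributes at most $C\sqrt{t-t'}\|b_1-b_2\|_\infty$ on $[0,t]$, which proves \eqref{lip}. The H\"older continuity of $n$ is the usual estimate for the gradient of a heat potential with bounded density.

If $n\delta_L$ is replaced by a prescribed source $m\delta_L$ with $m\ge0$, the maximum principle gives a nonnegative solution, and so a nonnegative boundary flux. By the same kernel bounds, the iterates of the map from $m$ to this flux converge to $n$. Hence $n\ge0$ and $u\ge0$. The strong maximum principle and Hopf's lemma give strict positivity. The Gaussian barrier used at the start of the next proof gives decay at infinity, and integration of \eqref{lin} then gives conservation of mass.

For \eqref{sqrt} we use Glaeser's argument \cite{Glaeser}. Let $d=\|b_1-b_2\|_\infty>0$, and let $\nu(\theta)\ge0$ be the rate at time $t$ for the drive $b_1+\theta(b_2-b_1)/d$. The fixed point problem is affine in $b$, so $\nu$ is smooth, with $\nu,|\nu''|\le C$ on $[-1,d+1]$. For $\theta\in[0,d]$ and $0<h\le1$, Taylor's formula and $\nu(\theta\pm h)\ge0$ give $|\nu'|\le\nu/h+Ch$. Optimizing in $h$ yields $|\nu'|\le2\sqrt{C\nu}$, and \eqref{sqrt} follows.
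\end{pf}

\subsection{Bounds for drives of arbitrary size}\label{sub:unif}

We now assume only that $b\ge-b_0$ for some $b_0>0$, and we fix $t_0>0$. In this subsection and the next, the constants depend only on $a,L,b_0,C_0,t_0$.

We use the Harnack inequality of Aronson and Serrin \cite{AS}. If $r\ge0$ is a continuous weak solution of
\begin{equation}\label{div}
r_t=ar_{zz}+(\beta r)_z
\end{equation}
on $(-2,2)\times(-2,0]$, with $\beta$ measurable and $|\beta|\le1$, then $r(z,0)\ge c(a)\,r(z',-1)$ for $|z|,|z'|\le1$. Suppose instead that \eqref{div} holds on $\R\times(t-2h,t]$ with $|\beta|\le R$. Rescaling, and chaining about $1+|z-z'|^2/h+R^2h$ such steps, gives
\begin{equation}\label{harnack}
r(z,t)\ge r(z',t-h)\exp\big[-C\big(1+|z-z'|^2/h+R^2h\big)\big].
\end{equation}

\begin{lema}\label{lem:dens}
We have $u(y,t)\le Ce^{-y^2/4a}$ for all $t\ge0$, and $u(L/2,t)\ge c$ for $t\ge t_0$.
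\end{lema}

\begin{pf}
\emph{Step 1: the upper bound.} Let $P=1+\sup_{s\le t}\|u(s)\|_\infty$, which is finite. The function $\phi=e^{-y^2/4a}$ satisfies
\[
a\phi''+\big((b+y)\phi\big)'=\Big(\frac12-\frac{by}{2a}-\frac{y^2}{4a}\Big)\phi\le0
\]
for $y\ge y_0$, where $y_0>L$ depends only on $a,L,b_0$. By comparison, $u\le CP\phi$ up to time $t$.

Extend $u$ by zero to $y<0$. It then solves \eqref{lin} on $\R$, with source $n(\delta_L-\delta_0)$. Define the $L$-periodic functions
\[
\rho(y,t)=\sum_{j\in\mathbb Z}u(y+jL,t),\qquad g(y,t)=\sum_{j\in\mathbb Z}(y+jL)\,u(y+jL,t).
\]
The sources cancel in the sum, so
\begin{equation}\label{per}
\rho_t=a\rho_{yy}+b(t)\rho_y+g_y,\qquad \int_0^L\rho\dd y=1 .
\end{equation}
The term $b\rho_y$ disappears in the moving frame $z=y+\int_0^tb$. We have $\|g\|_\infty\le CP$ and
\[
\|g\|_{L^1(0,L)}=\int yu\dd y\le\Big(\int y^2u\dd y\Big)^{1/2}\le CP^{1/2}.
\]
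Hence $\|g\|_{L^2(0,L)}\le CP^{3/4}$. The derivative of the periodic heat kernel at time $s$ has $L^2$ norm at most $Cs^{-3/4}e^{-cs}$. Since $u\le\rho$, Duhamel's formula gives $P\le C+CP^{3/4}$. Thus $P\le C$.

\emph{Step 2: a lower bound for $\rho$.} By Step 1, $g\le R\rho+Ce^{-R^2/8a}$ for every $R\ge0$. Choosing $R^2=8a\log^+(1/\rho)$, we get
\[
(g/\rho)^2\le C\big(1+\log^+(1/\rho)\big).
\]
Fix a final time $T\ge t_0$, and let $D(s)$ be the supremum of $\log^+(1/\rho)$ over $\R\times[s,T]$. It is finite for $s>0$. In the moving frame, $\rho$ solves \eqref{div} with $\beta=g/\rho$. Since $\max_y\rho\ge1/L$ at every time, \eqref{harnack} gives
\[
D(s+2h)\le C/h+ChD(s),\qquad 0<h\le1 .
\]
Choose $h_0\le\min(1,t_0/16)$ with $Ch_0\le1/4$. Put $h_i=2^{-i}h_0$ and $s_i=t_0/4+4h_i$, so that $s_i=s_{i+1}+2h_i$. Then
\[
D(s_i)\le C2^i/h_0+\tfrac14D(s_{i+1}),\qquad D(s_i)\le D(t_0/4)<\infty .
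\]
Iteration gives $D(s_0)\le2C/h_0$. Therefore $\rho\ge c_1>0$ for $t\ge t_0/2$.

\emph{Step 3: a lower bound for $u$.} Consider the one-sided sum $\Sigma(y,t)=\sum_{j\ge0}u(y-jL,t)$, which equals $u$ on $(0,L)$. All its sources in $y>0$ cancel, so there
\[
\Sigma_t=a\Sigma_{yy}+b\Sigma_y+(\beta\Sigma)_y,\qquad 0\le\beta\le\min(y,\,g/\Sigma).
\]
By Steps 1 and 2, there is $y_1$ such that $\Sigma\ge c_1/2$ for $y\ge y_1$ and $t\ge t_0/2$. Hence $\beta\le C$ for all $y>0$ at these times.

Fix $t\ge t_0$, let $h=\min(t_0/4,L/(8b_0))$, and put $r(z,s)=\Sigma(z+\int_s^tb,\,s)$. For $s\in[t-2h,t]$ we have $\int_s^tb\ge-L/4$. So $r$ solves \eqref{div} with a bounded coefficient on $(L/4,\infty)\times(t-2h,t]$, and $r(y_1+L,t-h)\ge c_1/2$. A Harnack chain of bounded length in this domain gives $u(L/2,t)=r(L/2,t)\ge c$.
\end{pf}

To pass from the density to the firing rate we use explicit boundary layers. Let $\Phi$ be the standard normal distribution function. For $m\in\R$ and $\ell\ge0$, set
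\[
\Psi_{m,\ell}(y,s)=\Phi\Big(\frac{y+ms-\ell}{\sqrt{2as}}\Big)-e^{-my/a}\,\Phi\Big(\frac{-y+ms-\ell}{\sqrt{2as}}\Big).
\]
This is the probability that a Brownian motion with drift $m$ and diffusivity $a$, started at $y$, avoids $0$ up to time $s$ and ends above $\ell$. It is nondecreasing in $y$, and it solves $\Psi_s=a\Psi_{yy}+m\Psi_y$ with boundary value $0$ and initial value $\mathbf 1_{y>\ell}$.

Suppose that on $[t-h,t]$ we have $m_-\le b$, $b^++L\le m_+$, $u\le\rho_+$ and $u(L/2,\cdot)\ge\rho_-$. Measure $s$ from $t-h$. Then $\rho_-\Psi_{m_-,L/2}$ is a subsolution on $(0,L/2)$, and it lies below $u$ on the parabolic boundary. The function
\[
\rho_+e^s\,\Psi_{m_+,0}\big/\big(1-e^{-m_+L/a}\big)
\]
is a supersolution on $(0,L)$. It lies above $u$ on the parabolic boundary, because $\Psi_{m_+,0}\ge1-e^{-m_+y/a}$. Comparing the slopes at $y=0$ gives
\begin{equation}\label{layer}
\rho_-\Big(m_-\Phi(\xi)+\sqrt{\tfrac{2a}{h}}\,\Phi'(\xi)\Big)\le n(t)\le\frac{\rho_+e^h}{1-e^{-m_+L/a}}\Big(m_++\sqrt{\tfrac{a}{\pi h}}\Big),
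\qquad \xi=\frac{m_-h-L/2}{\sqrt{2ah}} .
\end{equation}
By Hopf's lemma, the bracket on the left is positive even when $m_-<0$.

\begin{lema}\label{lem:rate}
The firing rate has the following bounds.
\begin{itemize}
\item[(a)] $n(t)\le C\big(1+\max_{[(t-1)^+,t]}b^+\big)$ for all $t\ge0$.
\item[(b)] $n(t)\ge c$ for $t\ge2t_0$.
\item[(c)] If $m>0$, $t-L/m\ge t_0$ and $b\ge m$ on $[t-L/m,t]$, then $n(t)\ge cm$.
\end{itemize}
\end{lema}

\begin{pf}
Insert Lemma \ref{lem:dens} in \eqref{layer}. For (b), take $m_-=-b_0$ and $h=t_0$. For (c), take $m_-=m$ and $h=L/m$, so that $\xi\ge0$. For (a) with $t\ge1$, take $h=1$. For $t\le1$, use instead the supersolution $Ce^s(1-e^{-m_+y/a})$ on $(0,L)$. It dominates $u_0$ by \eqref{data}, since $m_+\ge L$.
\end{pf}

\subsection{Asymptotic properties for a large drive}\label{sub:asym}

The constant in \eqref{lambda} comes from the following refinement of Lemma \ref{lem:rate}.

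\begin{lema}\label{lem:asym}
Let $u_j$ solve \eqref{lin} on $[0,t_j]$ with drives $b_j\ge-b_0$ and a common constant $C_0$. Suppose that $t_j\to\infty$, $M_j\to\infty$, and
\[
b_j(t_j+s)/M_j\to b_\infty(s)>0\quad\text{locally uniformly for }s\in(-\infty,0].
\]
Then $n_j(t_j)/M_j\to b_\infty(0)/L$, and $u_j(\cdot,t_j)\to L^{-1}\mathbf 1_{(0,L)}$ in $L^1$.
\end{lema}

\begin{pf}
Shift time so that $t_j$ becomes $0$. On a unit time interval where $b_j\ge m>0$, the function
\[
Ce^s\big(e^{-m(y-L)/a}+e^{-y+(a-m)s}\big),\qquad0\le s\le1,
\]
is a supersolution on $y>L$. It dominates $u_j$, by Lemma \ref{lem:dens} and comparison. We may let $m\to\infty$ as $j\to\infty$. It follows that $\rho_j-u_j\to0$ and $g_j-y\rho_j\to0$, boundedly and locally uniformly on $(0,L)\times(-\infty,0]$.

Let $B_j(s)=\int_0^sb_j$ and $r_j(z,s)=\rho_j(z-B_j(s),s)$. Write $\{z\}\in[0,L)$ for $z$ modulo $L$. By \eqref{per},
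\[
\partial_sr_j=a\,\partial_{zz}r_j+\partial_z\big(\{z-B_j(s)\}\,r_j+e_j\big),
\]
where $e_j$ is bounded and tends to $0$ in $L^1_{\rm loc}$. The $r_j$ are bounded, and hence locally uniformly H\"older continuous. A subsequence converges locally uniformly on $\R\times(-\infty,0]$ to some $r$.

Let $X$ be a periodic primitive of $\{z\}-L/2$. Then
\[
\frac{b_j(s)}{M_j}\Big(\{z-B_j(s)\}-\frac L2\Big)=-\frac1{M_j}\,\partial_s\big[X(z-B_j(s))\big]\to0
\]
in distributions. Since $b_j/M_j\to b_\infty>0$ locally uniformly, $\{z-B_j(s)\}$ converges weakly to $L/2$. So $r_s=ar_{zz}+\frac L2r_z$. The function $r$ is periodic and bounded for all negative times, and therefore its nonzero Fourier modes vanish. Thus $r=1/L$, and the whole sequence converges.

We conclude that $u_j\le1/L+o(1)$ and $u_j(L/2,\cdot)=1/L+o(1)$ on $[-1,0]$. Now \eqref{layer} with $h=M_j^{-1/2}$ gives the limit of $n_j/M_j$. Finally, $u_j(\cdot,0)\to1/L$ on $(0,L)$, and conservation of mass turns this into convergence in $L^1$.
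\end{pf}

\subsection{Existence and uniqueness}\label{sub:wp}

\begin{thm}\label{thm:wp}
Assume (A1)--(A3) and let $\varepsilon>0$. There is a unique maximal entropy solution, defined on $[0,T^*)$. If $T^*<\infty$, then $A+\Nb$ is unbounded. For $0<t<T^*$ the weights have a density $H$, which is bounded locally uniformly in time, and \eqref{euler} defines a distributional solution of \eqref{FP}.
\end{thm}

\begin{pf}
In this proof the constants may depend on the data and on the time interval.

\emph{Step 1: the fixed point.} Fix $M$ and $T$. Given a continuous nonnegative pair $(W,\Nb)$, define $b$ by \eqref{drive}, with $W$ and $\Nb$ truncated at $M$. Solve \eqref{volt} for each $x$. The rate $n$ is jointly continuous by \eqref{lip}. Set
\[
\Nb^{\rm new}=\int_0^1n\dd x,\qquad f=e^{2t}K(W)\Nb^{\rm new}n,
\]
and define $e^tW^{\rm new}$ by \eqref{LO}.

Consider two pairs on $[0,t'+h]$ that agree up to time $t'$ and have uniform distance $d$. By \eqref{lip}, the new total rates differ by at most $C\sqrt h\,d$. By \eqref{sqrt} and the identity $(\Nb^{\rm new})^{1/2}=\|\sqrt n\|_{L^2(0,1)}$, the functions $\sqrt f$ differ by at most $Cd$. By \eqref{Ystab}, the new weights differ by at most $C\sqrt h\,d$. The map is thus a contraction on successive intervals of a fixed length, and the truncated problem has a unique solution on $[0,T]$.

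This solution solves the original problem until $A$ or $\Nb$ reaches $M$. Conversely, any entropy solution on a compact time interval solves the truncated problem for large $M$. Letting $M,T\to\infty$ proves the first two assertions.

\emph{Step 2: maximizers have bounded speed.} Let $t$ range over a compact subset of $(0,T^*)$. By \eqref{Yt}, \eqref{Yx} and Lemma \ref{lem:lin}, the function $f$ is positive and $\alpha$-H\"older on $[0,1]\times[t/2,t]$ for some $\alpha>0$.

Restart \eqref{LO} at $t/2$, and admit all Lipschitz curves $(\xi,\tau)$ with nondecreasing components, with action $2\int(f\xi'\tau')^{1/2}$. Applying \eqref{Ylow} on fine partitions shows that the supremum does not change. It is now attained, by the Arzel\`a--Ascoli theorem and the concavity of $(\xi'\tau')^{1/2}$.

Take an arc of a maximizer, with increments $d>0$ in $x$ and $h>0$ in time. Split it at the middle time, and write the two increments in $x$ as $d(1\pm\theta)/2$. The action of the arc is at least that of its chord. By Cauchy--Schwarz,
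\[
\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\ge\Big(\frac{\min f}{\max f}\Big)^{1/2},
\]
where the extrema are over the rectangle spanned by the arc. Hence $\theta^2\le C(d+h)^\alpha$.

If the size $d+h$ is below a small constant, each half has at most $3/4$ of this size, and its mean speed is $(1\pm\theta)d/h$. Under repeated bisection the product of these factors stays in $[1/2,2]$. So the arc is a graph whose speed lies between $d/(2h)$ and $2d/h$.

Cover the maximizer by a bounded number of small arcs, consecutive ones overlapping. If one of them has $dh>0$, then all do, and the speeds along the whole curve are comparable. Since the mean speed is at most $2/t$, the speed is bounded. Otherwise all the arcs have $d=0$, and the speed is zero.

\emph{Step 3: the weak formulation.} Step 2 gives $Y(x,t)-Y(x,t-h)\le Ch$ for $h\le t/2$. Together with \eqref{Ylow}, this yields
\[
Y(x+\delta,t)\ge Y(x,t)-Ch+c\sqrt{\delta h}.
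\]
Taking $h$ to be a small multiple of $\delta$, we find $Y(x+\delta,t)-Y(x,t)\ge c\delta$. So the inverse $U$ of $W$, extended by $0$ and $1$, is locally Lipschitz in $(w,t)$ for $t>0$. In particular $H=U_w$ is bounded.

At a point where $U$ is differentiable and $H>0$, the function $Y$ is differentiable at $(U,t)$. There \eqref{Ylow} gives $Y_t+\zeta Y_x\ge2\sqrt{f\zeta}$ for all $\zeta>0$. Following a maximizer gives the reverse inequality for some $\zeta\ge0$. Hence $Y_xY_t=f$. This means that $W_t=\Nb NK-w$ almost everywhere with respect to $H\dd w\dd t=\mathrm dx\dd t$.

Given a test function $\phi(v,w,t)$, test \eqref{volt} with $\phi(V_F-y,W(x,t),t)$, which is Lipschitz in $t$. Integrating in $x$ and substituting $x=U(w,t)$ gives the weak form of \eqref{FP}.
\end{pf}

\section{Blow-up and Runaway}\label{sec:res}

In Section \ref{sub:amp} we show how a large total rate raises the weights. In Section \ref{sub:blow} we prove the blow-up criterion, and in Section \ref{sub:run} we treat saturating responses. Unless stated otherwise, constants may depend on the coefficients of \eqref{FP} and on $C_0$, but not on $W_0$ or on time. All times considered are below $T^*$.

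\subsection{Amplification of the weights}\label{sub:amp}

Let $\Nb^*(t)=\max(1,\max_{s\le t}\Nb(s))$. Apply Lemma \ref{lem:rate} with $b_0=1+\|I\|_\infty+|V_F|$ and $t_0=1/(2\varepsilon)$. With \eqref{mono}, parts (a) and (b) give
\begin{align}
n(x,t)&\le C\big(1+\sigma(\Nb^*(t))\,W(x,t)\big)&&\text{for }t\ge0,\label{N1}\\
n(x,t)&\ge c_0&&\text{for }t\ge1,\label{N2}
\end{align}
where $0<c_0\le1$. Part (c) gives a constant $C_1$ such that, for $m\ge C_1$ and $t-C_1/m\ge1$,
\begin{equation}\label{N3}
W(x,\cdot)\,\sigma(\Nb)\ge m\ \text{ on }[t-C_1/m,t]\quad\Longrightarrow\quad n(x,t)\ge cm .
\end{equation}
The constants in \eqref{N2} and \eqref{N3} do not depend on $\sigma$. Neither does the constant in
\begin{equation}\label{floor}
W(x,t)\ge c\sqrt x\qquad\text{for }t\ge2,
\end{equation}
which follows from \eqref{N2} and \eqref{Ylow}. Now take $m=\sigma(c_0)W(x,t-1)/e$, and use \eqref{N3} if $m\ge C_1$ and \eqref{N2} otherwise. We obtain
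\begin{equation}\label{N4}
n(x,t)\ge cW(x,t-1),\qquad\Nb(t)\ge c\Wb(t-1)\qquad\text{for }t\ge2 .
\end{equation}

In the next two lemmas, the constants depend on $\sigma$ only through a lower bound for $\sigma(1)$.

\begin{lema}\label{lem:amp}
There is $C_2\ge1$ with the following property. Let $t\ge1$, $x,h\in(0,1]$ and $Rxh^3\ge C_2$. If $\Nb\ge R$ on $[t,t+h]$, then
\[
W(x,t+h)\ge c\,xhR\,\sigma(R).
\]
\end{lema}

\begin{pf}
Put $\Lambda=xhR\sigma(R)$, and let $\omega(\theta)=e^{-t}Y(\theta x,t+\theta h)$ for $\theta\in[0,1]$. This function is nondecreasing. By \eqref{N2} and \eqref{Ylow},
\[
\omega(1/2)\ge w_0:=(K_-c_0Rxh)^{1/2}.
\]
By the choice of $C_2$ we can make $hw_0$ as large as we wish.

Suppose that $\omega(\theta)\ge w\ge w_0$. By \eqref{mono}, $W\sigma(\Nb)\ge m:=w\sigma(R)/e$ on $[\theta x,1]\times[t+\theta h,t+h]$. Let
\[
d=C\Big(\sqrt{\frac w\Lambda}+\frac1{hw}\Big)
\]
with $C$ large, and suppose that $\theta+d\le1$. The second term ensures $dh/2\ge C_1/m$. So \eqref{N3} gives $n\ge cm$ on $[\theta x,1]\times[t+(\theta+d/2)h,t+h]$. By \eqref{Ylow} and the first term,
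\[
\omega(\theta+d)\ge c\,d\sqrt{w\Lambda}\ge2w .
\]
Start at $\theta=1/2$ and apply this to $w=2^iw_0$, $i=0,1,\dots$, as long as $w<c'\Lambda$. The increments $d$ add up to at most $C(4\sqrt{c'}+2/(hw_0))$. This is below $1/2$ if $c'$ is small and $C_2$ is large. Hence $\omega(1)\ge c'\Lambda$, which proves the lemma.
\end{pf}

Growth will be measured with the function
\[
G(N)=\int_1^N\frac{\mathrm dr}{r\,\sigma(r)^2}.
\]

\begin{lema}\label{lem:double}
Let $h(R)=C_3\big(\sigma(R)^{-2}+R^{-1/3}\big)$, with $C_3$ large enough. Suppose that $R\ge2$, $h(R)\le1/2$, $t_2\ge1$, and $\Nb\ge R$ on $[t_2,t_2+1]$. Then
\[
t-t_2\le C\big(1+G(\Nb(t))\big)\qquad\text{for }t_2\le t<T^* .
\]
\end{lema}

\begin{pf}
Write $h=h(R)$, and suppose that $\Nb\ge R$ on $[t,t+2h]$ with $t\ge1$. Since $Rh^3\ge C_3^3$, Lemma \ref{lem:amp} applies at $x=1/2$. With \eqref{mono}, it gives
\[
W\sigma(\Nb)\ge m:=c\,hR\,\sigma(R)^2\ge cC_3R\qquad\text{on }[1/2,1]\times[t+h,t+2h].
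\]
Moreover $hm\ge cC_3^2\ge C_1$. By \eqref{N3}, $\Nb(t+2h)\ge cm/2\ge2R$ if $C_3$ is large.

By continuity, $\Nb$ can therefore never return to the level $R$, and $\Nb\ge2R$ on $[t_2+2h(R),T^*)$. By induction, $\Nb\ge2^iR$ from the time $t_2+2\sum_{l<i}h(2^lR)$ onward.

Given $t\ge t_2$, choose $i\ge0$ with $2^iR\le\Nb(t)<2^{i+1}R$. Then $t-t_2<2\sum_{l\le i}h(2^lR)$. The terms $(2^lR)^{-1/3}$ have a bounded sum. Since $\sigma$ is nondecreasing,
\[
\sum_{l\le i}\sigma(2^lR)^{-2}\le\frac{G(2^iR)}{\log2}\le\frac{G(\Nb(t))}{\log2},
\]
and the lemma follows.
\end{pf}

\subsection{The criterion for finite-time blow-up}\label{sub:blow}

\begin{thm}\label{thm:blow}
Assume (A1)--(A3) and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] Every solution satisfies $G(\Nb(t))\le Ct+C'$, where $C'$ also depends on the initial data. If $T^*<\infty$, then $\Nb$ is unbounded on $[0,T^*)$. In particular, all solutions are global if $G(\infty)=\infty$.
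\item[(ii)] If $\sigma$ is unbounded, there is $R_*$ such that $\Wb(t_1)\ge R_*$ for some $t_1\ge0$ implies
\[
G(\Nb(t))\ge c(t-t_1)-C\qquad\text{for }t_1+3\le t<T^* .
\]
If $G(\infty)<\infty$, every such solution blows up, and $T^*\le t_1+C$.
\item[(iii)] There is $s_*$, independent of $\sigma$ and $W_0$, such that if $\sigma(c_0)\ge s_*$, then $\Nb$ is unbounded for every solution with the given constant $C_0$.
\end{itemize}
Consequently, finite-time blow-up occurs for some initial datum if and only if \eqref{osgood} holds.
\end{thm}

\begin{pf}
(i) Let $S(t)=\sigma(\Nb^*(t))\ge\sigma(1)$ and
\[
E(t)=e^{2t}+2A(0)^2+8\int_0^tF(1,s)\dd s .
\]
By \eqref{Yt}, $e^{2t}+Y(1,t)^2\le E(t)$. By \eqref{N1}, both $n$ and $\Nb$ are at most $CS(1+A)$. Hence
\begin{equation}\label{Eineq}
E'\le CS^2E,\qquad\Nb^*\le CS\sqrt E .
\end{equation}
If $T^*<\infty$ and $\Nb$ were bounded, then $E$ and $A$ would be bounded, contrary to Theorem \ref{thm:wp}.

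By \eqref{Eineq}, the function
\[
D(t)=\log\Nb^*(t)-\log S(t)-C\int_0^tS^2\dd s
\]
is bounded above by a constant $D_+$ that depends on the data. It is continuous and locally of bounded variation, and $S^{-2}$ is positive and nonincreasing. Integration by parts gives
\[
\int_0^tS^{-2}\dd D\le S(0)^{-2}\big(D_+-D(0)\big).
\]
The left side equals
\[
G(\Nb^*(t))-G(\Nb^*(0))-\tfrac12\big(S(0)^{-2}-S(t)^{-2}\big)-Ct .
\]
This proves (i).

(ii) Since $\sigma$ is unbounded, there is $R\ge2$ with $h(R)\le1/2$. If $T^*\le t_1+3$, there is nothing to prove. Otherwise \eqref{N4} and \eqref{mono} give $\Nb\ge cR_*$ on $[t_1+2,t_1+3]$. Choose $R_*$ with $cR_*\ge R$, and apply Lemma \ref{lem:double}.

(iii) Take $s_*\ge1$, so that the constants of Lemmas \ref{lem:amp} and \ref{lem:double} do not depend on $\sigma$. By (i), we may suppose $T^*=\infty$. For $s_*$ large, \eqref{floor} and \eqref{N3} give $\Nb\ge R:=cs_*$ for $t\ge3$, with $R\ge2$ and $h(R)\le1/2$. By Lemma \ref{lem:double}, $\Nb\to\infty$.

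Finally, \eqref{osgood} forces $\sigma$ to be unbounded. The hypothesis of (ii) can then be met at $t_1=0$ by adding a constant to $W_0$.
\end{pf}

For example, let $\sigma(N)=(\log(e+N))^\alpha$, and consider the solutions in (ii). They blow up if $\alpha>1/2$. They satisfy $\log\log\Nb\asymp t$ if $\alpha=1/2$, and $\log\Nb\asymp t^{1/(1-2\alpha)}$ if $0<\alpha<1/2$.

\subsection{Saturating response}\label{sub:run}

We now assume that $\sigma$ has a finite limit $k$ and that $K(w)\to K_\infty$. All solutions are global by Theorem \ref{thm:blow}. Put $\Yb=e^t\Wb$. We first show that $\Yb$ sets the scale of the whole solution.

\begin{lema}\label{lem:scale}
For $0\le s\le t$,
\begin{equation}\label{S1}
W(x,t+3)\ge cx\Wb(t),\qquad\Yb(s)\le Ce^{-c(t-s)}\Yb(t).
\end{equation}
For $t\ge2$,
\begin{equation}\label{S2}
Y(x,t)\le2W_0(x)+C\Yb(t),\qquad\Yb(t+1)\le C\Yb(t),
\end{equation}
and
\begin{equation}\label{S3}
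\max_{s\le t}F(x,s)+\int_0^tF(x,s)\dd s\le C\Yb(t)\big(\Yb(t)+Y(x,t)\big).
\end{equation}
\end{lema}

\begin{pf}
By \eqref{N4}, $\Nb\ge R:=c\Wb(t)$ on $[t+2,t+3]$. If $Rx\ge C_2$, Lemma \ref{lem:amp} gives $W(x,t+3)\ge cRx$. Otherwise, \eqref{N2} and \eqref{Ylow} give $W(x,t+3)\ge c\sqrt{Rx}\ge c'Rx$. This is the first bound in \eqref{S1}.

Combining it with \eqref{N4}, we get $f\ge c\Yb(t)^2$ on $[1/4,1]\times[t+4,t+5]$. For $x\in[1/4,1/2]$ and $0<\delta\le1/4$, \eqref{Ylow} then gives
\[
Y(x+\delta,t+5)\ge Y(x,t)+c\sqrt\delta\,\Yb(t).
\]
Integrate over $x\in[1/4,1/2]$. The shift by $\delta$ changes the integral on the left by at most $\delta Y(3/4,t+5)\le4\delta\Yb(t+5)$. Since $Y$ is nondecreasing in time for all other $x$, we obtain
\[
(1+4\delta)\,\Yb(t+5)\ge(1+c\sqrt\delta)\,\Yb(t).
\]
A small fixed $\delta$ gives the second bound in \eqref{S1}.

By \eqref{N1}, $F(x,s)\le C(e^s+\Yb(s))(e^s+Y(x,s))$. For $t\ge2$ we have $e^t\le C\Yb(t)$ by \eqref{floor}, so \eqref{S1} implies \eqref{S3}. Inserting \eqref{S3} in \eqref{Yt} with $t'=0$ gives $Y\le W_0+\frac12Y+C\Yb$, which is the first bound in \eqref{S2}. Using \eqref{Yt} on $[t,t+h]$ instead, and integrating in $x$, gives
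\[
\Yb(t+h)-\Yb(t)\le C\sqrt h\,\Yb(t+h).
\]
A small fixed $h$ gives the second bound in \eqref{S2}.
\end{pf}

The next lemma identifies the behavior of any solution that is large at a late time.

\begin{lema}\label{lem:limit}
Let $(W^j,\Nb^j)$ be solutions with the same coefficients and the same $C_0$. Suppose that $t_j\to\infty$ and $M_j:=\Wb^j(t_j)\to\infty$. Then, locally uniformly in $(x,s)\in[0,1)\times\R$,
\begin{equation}\label{lim1}
\frac{W^j(x,t_j+s)}{M_j}\to2xe^{\lambda s},\qquad\frac{n^j(x,t_j+s)}{M_j}\to\frac{2k}Lxe^{\lambda s}.
\end{equation}
The integrals of these functions over $x\in[0,1]$ converge as well, and $u^j(\cdot,x,t_j)\to L^{-1}\mathbf 1_{(0,L)}$ in $L^1$ for $0<x<1$. If all the solutions are the same, \eqref{lim1} holds locally uniformly on $[0,1]\times\R$.
\end{lema}

\begin{pf}
Let $J=[0,1)$, or $J=[0,1]$ in the case of a single solution.

\emph{Step 1: compactness.} Put
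\[
Y_j(x,s)=\frac{Y^j(x,t_j+s)}{\Yb^j(t_j)},\qquad f_j(x,s)=\frac{f^j(x,t_j+s)}{\Yb^j(t_j)^2},\qquad\eta_j(x)=\frac{W_0^j(x)}{\Yb^j(t_j)}.
\]
By \eqref{S1}, $\int_0^1\eta_j\dd x\le Ce^{-ct_j}$. Since $\eta_j$ is nondecreasing, it tends to zero locally uniformly on $[0,1)$. For a single solution, also $\eta_j(1)\to0$.

By \eqref{Yt}, \eqref{Yx} and Lemma \ref{lem:scale}, the $Y_j$ are locally bounded on $J\times\R$. They are uniformly $\frac12$-H\"older on compact subsets, up to the error $\eta_j$. A subsequence therefore converges locally uniformly to a continuous function $Z$, which is nondecreasing in both variables and satisfies $Z(0,s)=0$.

The bound \eqref{S2} gives uniform integrability in $x$. Hence $\int_0^1Y_j\dd x\to\overline Z:=\int_0^1Z\dd x$, and $\overline Z(0)=1$. Lemma \ref{lem:scale} yields $\overline Z>0$ and
\begin{equation}\label{Zb}
cx\overline Z(s)\le Z(x,s)\le C\overline Z(s),\qquad\overline Z(s')\le Ce^{-c(s-s')}\overline Z(s)\quad\text{for }s'\le s .
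\end{equation}

\emph{Step 2: the limit problem.} By \eqref{N4}, $\Nb^j(t_j+s)\to\infty$ locally uniformly in $s$, so $\sigma(\Nb^j)\to k$. Thus $b^j(x,t_j+s)/M_j\to ke^{-s}Z(x,s)$, and this limit is positive for $x>0$. Apply Lemma \ref{lem:asym} along any sequence $(x_j,s_j)\to(x,s)$ with $x\in J\setminus\{0\}$. It gives the assertion about $u^j$, and
\[
n^j(x,t_j+s)/M_j\to(k/L)\,e^{-s}Z(x,s)
\]
locally uniformly for $x>0$. By \eqref{N1} and $Z(0,s)=0$, the convergence is uniform up to $x=0$. By \eqref{N1} and \eqref{S2}, it may be integrated over $[0,1]$. Since $K(W^j)\to K_\infty$ for $x>0$, we find
\[
f_j\to\kappa\overline ZZ\quad\text{locally uniformly on }J\times\R,\qquad\kappa=K_\infty k^2/L^2 .
\]
Let $\tau(s)=\kappa\int_{-\infty}^s\overline Z$. Then $0<\tau\le C\overline Z$ by \eqref{Zb}. The variational formula passes to the limit by the Cauchy--Schwarz inequality, as in \eqref{Ystab}. For all $s'<s$ it reads
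\begin{equation}\label{Zform}
Z(x,s)=\sup_{\gamma(s)=x}\Big\{Z(\gamma(s'),s')+2\int_{s'}^s\sqrt{\tau'(r)\,Z(\gamma(r),r)\,\gamma'(r)}\dd r\Big\}.
\end{equation}
By \eqref{Zb}, the first term tends to zero uniformly as $s'\to-\infty$.

\emph{Step 3: identification.} Cauchy--Schwarz and monotonicity in \eqref{Zform} give $Z\le2\sqrt{x\tau Z}$, so $Z\le4x\tau$. Also $Z\ge cx\tau$ by \eqref{Zb}. Hence the infimum $\alpha_-$ and the supremum $\alpha_+$ of $Z/(x\tau)$ over $(J\setminus\{0\})\times\R$ are positive and finite.

For every path we have $2\sqrt{\tau'\gamma\,\tau\gamma'}\le(\gamma\tau)'$, with equality for $\gamma(r)=x\tau(r)/\tau(s)$. Insert the bounds $\alpha_-x\tau\le Z\le\alpha_+x\tau$ in \eqref{Zform}, and let $s'\to-\infty$. We obtain
\[
\sqrt{\alpha_-}\;x\tau\le Z\le\sqrt{\alpha_+}\;x\tau .
\]
Thus $\alpha_-\ge\sqrt{\alpha_-}$ and $\alpha_+\le\sqrt{\alpha_+}$, which forces $Z=x\tau$. It follows that $\tau'=\kappa\tau/2$ and $\tau(0)=2$. Therefore $e^{-s}Z=2xe^{\lambda s}$. The limit is unique, so the whole sequence converges.
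\end{pf}

\begin{thm}\label{thm:run}
Assume (A1)--(A3), $\sigma(\infty)=k<\infty$ and $K(w)\to K_\infty$. Let $\varepsilon>0$, and define $\lambda$ by \eqref{lambda}.
\begin{itemize}
\item[(i)] If $\lambda<0$, every solution satisfies $\limsup_{t\to\infty}(A+\Nb)\le C$, with $C$ independent of $W_0$.
\item[(ii)] If $\lambda=0$, every solution satisfies $t^{-1}\log\Nb(t)\to0$.
\item[(iii)] If $\lambda>0$, there is $R_*$, independent of $W_0$, with the following property. If $\Wb(t)<R_*$ for all $t$, then $A$ and $\Nb$ are bounded. If $\Wb(t_1)\ge R_*$ for some $t_1\ge0$, then as $t\to\infty$,
\[
\frac{\log\Nb(t)}t\to\lambda,\qquad\frac{\Nb(t)}{A(t)}\to\frac k{2L},\qquad\frac{A(t+s)}{A(t)}\to e^{\lambda s}\quad\text{for each }s\in\R .
\]
In that case, weakly in the sense of measures,
\[
A(t)\,p(v,A(t)\xi,t)\rightharpoonup\frac1L\mathbf 1_{(V_R,V_F)}(v)\,\mathbf 1_{(0,1)}(\xi),\qquad
N(A(t)\xi,t)\rightharpoonup\frac kL\,\xi\,\mathbf 1_{(0,1)}(\xi).
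\]
\end{itemize}
\end{thm}

\begin{pf}
For every $\eta>0$ there are $T_\eta\ge2$ and $R_\eta$, independent of $W_0$, such that
\begin{equation}\label{step}
t\ge T_\eta,\quad\Wb(t)\ge R_\eta\quad\Longrightarrow\quad\Big|\log\frac{\Wb(t+1)}{\Wb(t)}-\lambda\Big|\le\eta .
\end{equation}
Otherwise a sequence of counterexamples would contradict Lemma \ref{lem:limit}. With \eqref{S2}, this gives
\[
\Wb(t+1)\le\max\big(e^{\lambda+\eta}\,\Wb(t),\,CR_\eta\big)\qquad\text{for }t\ge T_\eta .
\]
By \eqref{S2}, \eqref{N1} and \eqref{N2}, we also have for $t\ge2$
\[
A(t)\le2e^{-t}A(0)+C\Wb(t),\qquad c_0\le\Nb(t)\le C\big(1+\Wb(t)\big).
\]
Taking $\eta=|\lambda|/2$ proves (i), and letting $\eta\to0$ proves (ii). The last display also proves the first alternative in (iii).

For the second alternative, take $\eta=\lambda/2$ and $R_*=e^{T_\eta}R_\eta$. By \eqref{mono}, $\Wb(t_1+T_\eta)\ge R_\eta$. Then \eqref{step} and \eqref{mono} imply $\Wb(t)\to\infty$. So Lemma \ref{lem:limit} applies to this solution along every sequence $t_j\to\infty$. It gives $\Wb(t+s)/\Wb(t)\to e^{\lambda s}$, and hence $t^{-1}\log\Wb\to\lambda$. It also gives
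\[
\frac A\Wb\to2,\qquad\frac\Nb\Wb\to\frac kL,\qquad\frac{W(x,t)}{A(t)}\to x,\qquad\frac{n(x,t)}{A(t)}\to\frac kLx ,
\]
the last two uniformly in $x$. This proves the three scalar limits.

For bounded continuous test functions $\phi$ and $\psi$, the two rescaled measures give
\[
\int_0^1\!\!\int_0^\infty\phi\Big(V_F-y,\frac WA\Big)u\dd y\dd x\qquad\text{and}\qquad\int_0^1\psi\Big(\frac WA\Big)\frac nA\dd x .
\]
Their limits follow from the above and the convergence of $u$ in Lemma \ref{lem:limit}.
\end{pf}

The experiments in \cite{HHZ} use $L=1$, $K\equiv1$ and $\sigma=k\Nb/(1+\Nb)$. The critical gain is then $k=\sqrt2$, and no value of $k$ gives finite-time blow-up. For $k=1$ every solution is bounded. For $k=3$ every unbounded solution satisfies $\Nb(t)=e^{7t/2+o(t)}$. Its firing pattern approaches, in the weak sense above, a triangle of height $3$ on an exponentially growing base. We do not prove that the particular datum simulated in \cite{HHZ} is unbounded.

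\section{Conclusion}

We have obtained two sharp criteria for entropy solutions of the excitatory learning model \eqref{FP} under (A1)--(A3). Finite-time blow-up is possible exactly when \eqref{osgood} holds. For a saturating response and a learning strength with a limit, all solutions are bounded when $K_\infty k^2<2(V_F-V_R)^2$. Under the opposite strict inequality, weights with a large mean run away at an explicit rate and with a universal profile. Lowering the learning strength at large weights below $2(V_F-V_R)^2/k^2$ is thus enough to keep the network bounded, also for time-dependent inputs.

Some questions remain open. At $\lambda=0$ we exclude exponential growth but do not decide boundedness. We do not show that bounded solutions converge to a steady state. Networks with both excitatory and inhibitory weights would need versions of the estimates in Section \ref{sub:unif} for drives that are not bounded below.

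\end{document}
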